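# The Exact Coverage Margin for Minimum Resource Threshold Policies in Partly Surveyed Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum resource threshold policy (MRTP) is the smallest treatment coverage at which a block reaches an outcome target. Its motivating data come from a survey of a few households per block, although spillovers come from every household. We ask how much extra coverage is then needed to guarantee the target. For large blocks, we construct a rule whose guarantee holds in finite samples under unconfoundedness and monotonicity alone. We show that its margin is asymptotically the smallest possible, including the constant, at every regular data generating process. The response enters the margin only through the MRTP and the share of the marginal effect that is due to spillovers. Knowing the distribution of coverage cuts the margin exactly in half. For finite blocks we find a phase transition: an MRTP equal to $\theta$ is identified up to an exponentially small error if the surveyed fraction exceeds $2\sqrt{\theta(1-\theta)}$, and is not if the fraction is smaller.

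## 1 Introduction

Public health programs are often asked to reach an outcome target as cheaply as possible. Park, Chen, Yu and Kang (2024) formalized this task for units that interfere within blocks. Let $\mathcal Y(t)$ be the expected outcome of a block whose units are each treated with probability $t$, and let $\mathcal T$ be the target. Their minimum resource threshold policy (MRTP) is
$$\theta^*=\inf\{t\in[0,1]:\mathcal Y(t)\ge\mathcal T\},\qquad \inf\emptyset=1. \tag{1}$$
In their application, $\theta^*$ is the fraction of households in a Senegalese census block that need water, sanitation and hygiene (WASH) facilities to reach a target rate of freedom from diarrhea.

Their data contain about 13 households per census block, and their analysis treats these households as the block. Unsurveyed neighbors also transmit disease, however, and the policy applies to them too. The distinction can matter. Suppose that the outcome is linear in block coverage with no direct effect, coverage has a Beta(4,1) distribution, and 12 households are surveyed. Given $S$ treated respondents, the expected coverage is $(S+4)/17$. If $\theta^*=0.5$, the MRTP of the surveyed households solves $(12t+4)/17=0.5$. It equals $0.375$, and a block given that coverage misses the target.

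Our goal is to determine **how much coverage beyond $\theta^*$ is needed to guarantee the target**. With $n$ households surveyed in each of $N$ large blocks, the asymptotic answer is
$$\Delta=\frac{2\pi\,s\sqrt{\theta^*(1-\theta^*)}}{J}. \tag{2}$$
Here $s$ is the share of the slope $\mathcal Y'(\theta^*)$ due to spillovers. The integer $J$ is explicit, and it moves from $\sqrt{n\log N}$ to $n-1$ as $N$ grows. One rule without tuning parameters attains (2) at every regular model, and no rule with a valid guarantee improves on it at any of them. If the distribution of coverage is known, the optimal margin is $\Delta/2$. We also give an exact identification result for fixed $n$, and the critical sampling fraction for finite blocks.

Several literatures are related. Dal Torrione, Park and Forastiere (2026) add a margin to an outcome constraint under interference, with whole blocks observed. Hardy et al. (2019) and Lewbel et al. (2022) treat mismeasured peer groups through models for the network or the response. Fan and Truong (1993) and Chen, Gu and Kwon (2025) establish slow rates for regression on a noisy covariate. Closest to our problem, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain the rates $1/n$ and $1/\sqrt{n\log N}$ for learning a binomial mixing distribution. Those are worst-case rates up to constants, with no outcome or policy. We therefore do not claim the order of (2) as new. Our contribution is the exact constants, their optimality at each individual model, and the critical sampling fraction.

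The tools come from approximation theory. We use Gaussian quadrature (Karlin and Studden, 1966), the Fejér–Korovkin kernel, and Beurling's majorant, the last in the manner of the Tauberian theorems of Graham and Vaaler (1981). The critical fraction matches the boundary of the saturated region of discrete orthogonal polynomials (Rakhmanov, 2007). Judging a confidence procedure at each individual model follows Cai, Low and Xia (2013).

Section 2 gives the setup and identification results. Section 3 presents the rule and its optimality, and Section 4 illustrates the magnitudes. Proofs are in the Supplementary Material.

## 2 Setup

### 2.1 Review: Notation, Surveys, and Overall Outcomes

We work within one stratum of block-level covariates. Blocks $i=1,\ldots,N$ are independent and identically distributed. Block $i$ has an unobserved coverage $P_i\in[0,1]$. It also has unobserved outcome rates $W_i=(W_{i0},W_{i1})\in[0,1]^2$ among its untreated and treated households.

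Except in Section 2.4, blocks are infinitely large relative to the survey. Given $(P_i,W_i)$, the observations $(A_{ij},Y_{ij})$, $j=1,\ldots,n$, are then independent, with
$$A_{ij}\sim\mathrm{Ber}(P_i),\qquad Y_{ij}\mid A_{ij}=a\sim\mathrm{Ber}(W_{ia}).$$
In the WASH example, $A_{ij}$ indicates a facility and $Y_{ij}$ indicates a diarrhea-free household. Let $S_{i(-j)}=\sum_{l\ne j}A_{il}$ and $e_a(p)=p^a(1-p)^{1-a}$.

A *model* consists of a coverage distribution $G$ and, for each $p$, the law $\mathcal L_p$ of $W$ when coverage is set to $p$. Let $\mu(a,p)=\int w_a\,\mathcal L_p(dw)$. The large-block versions of the two outcomes of Park et al. (2024) are
$$\mathcal Y(t)=\sum_{a=0}^1z_a(t)\mu(a,t),$$
where $(z_0,z_1)=(1-t,t)$ for the overall outcome and $(z_0,z_1)=(1,0)$ for the spillover outcome. All results cover both.

### 2.2 Assumptions

Every model is assumed to satisfy the following.

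- **(A1)** *Consistency and Unconfoundedness*: $P_i\sim G$ and $W_i\mid P_i=p\sim\mathcal L_p$.
- **(A2)** *Monotonic Response*: $\mu(a,p)$ is non-decreasing in $a$ and in $p$.

Assumption (A2) is the counterpart of (A5) in Park et al. (2024), and it makes $\mathcal Y$ non-decreasing. Let $\mathcal M_\infty$ be the class of all such models, and fix $\gamma\in(0,1)$. A rule $\check\theta$ is *safe* over a class if $\Pr(\check\theta\ge\theta^*)\ge1-\gamma$ under every model in the class.

We evaluate safe rules at *regular* models, which satisfy three more conditions.

- **(R1)** *Overlap*: $G$ has a positive density $f\in C^1[0,1]$.
- **(R2)** *Smooth Block Effects*: $\mathcal L_p(dw)=c(w,p)\nu(dw)$ for a probability measure $\nu$. The density $c$ is bounded away from $0$ and $\infty$. Its derivative $\partial_pc$ is bounded, and is continuous in $p$ uniformly in $w$.
- **(R3)** *Strict Response*: $\partial_p\mu(a,p)>0$ and $\mu(0,p)<\mu(1,p)$ on $[0,1]$, and $\mathcal Y(0)<\mathcal T<\mathcal Y(1)$.

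Any $C^1$ curves with $0<\mu(0,\cdot)<\mu(1,\cdot)<1$ are compatible with (R2), for instance with $W\in\{(0,0),(0,1),(1,1)\}$. Define
$$\sigma=\sqrt{\theta^*(1-\theta^*)},\qquad s=\frac{\sum_az_a(\theta^*)\,\partial_p\mu(a,\theta^*)}{\mathcal Y'(\theta^*)} .$$
For the spillover outcome, $s=1$. For the overall outcome, $\mathcal Y'$ is the sum of a direct and an indirect effect (Hu, Li and Wager, 2022), and $s$ is the indirect share.

To measure the value of information about treatment assignment, let $\mathcal M_\Gamma$ contain the models whose coverage density lies between $f/\Gamma$ and $\Gamma f$. Thus $\Gamma=1$ means that $G$, and hence the propensity score, is known.

### 2.3 Identification of the MRTP in Large Blocks

Call two models *equivalent* if they give the same law to the survey data. Let $\theta^+$ be the supremum of the MRTPs of the models in $\mathcal M_\infty$ that are equivalent to the truth. No number of blocks can justify a guarantee below $\theta^+$. For a linear-in-means truth, quadrature nodes govern this limit exactly.

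**Lemma 2.1 (Identification at a Fixed Survey Size).** *Let $n$ be even, let $G$ have infinite support, and let $0<\theta^*<1$. Suppose that $\mathcal L_p=(1-p)\mathcal L_0+p\mathcal L_1$ and $\mu(a,p)=\alpha_0+\alpha_1a+\alpha_2p$ with $\alpha_1\ge0$ and $\alpha_2>0$. Let $x<x'$ be consecutive nodes of the $(n/2+1)$-point Gaussian quadrature rule for $G$. Then $\theta^+\le x'$ if $\theta^*\le x'-s(x'-x)$, and $\theta^+\ge x'$ otherwise.*

At the changeover, the margin is the spillover share times the gap between the nodes. Theorem 3.1 shows that this description persists asymptotically for every regular model.

### 2.4 Identification of the MRTP in Finite Blocks

Now let a block contain $M$ households, of which $n$ are sampled without replacement. Coverage lies on the grid $\{0,1/M,\ldots,1\}$. Given $(P,W)$, a uniformly random set of $MP$ households is treated, and outcomes are drawn as before. The outcome curve of Park et al. (2024) for the whole block is
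$$\mathcal Y_M(t)=\sum_az_a(t)\,\mathrm E\,\mu\Big(a,\frac{a+B}{M}\Big),\qquad B\sim\mathrm{Bin}(M-1,t).$$
As the truth, take a regular model with $G$ replaced by the grid law $G_M(\{p\})\propto f(p)$. Define $\theta_M^*$ and $\theta_M^+$ as before, using $\mathcal Y_M$ and models on the grid.

**Theorem 2.1 (Critical Sampling Fraction).** *Let $M\to\infty$ and $n/M\to\rho\in(0,1]$.*

*(a) If $\rho>2\sqrt{\theta^*(1-\theta^*)}$, there is $c_0>0$ such that, for large $M$, every equivalent model has its MRTP within $e^{-c_0M}$ of $\theta_M^*$.*

*(b) If $\rho<2\sqrt{\theta^*(1-\theta^*)}$, then*
$$\frac s2\le\liminf M(\theta_M^+-\theta_M^*)\le\limsup M(\theta_M^+-\theta_M^*)<\infty .$$

The boundary is the circle $(2\theta^*-1)^2+\rho^2=1$, whatever the response and the coverage density. Outside it, the law of the survey nearly determines the response at each treated count close to $M\theta^*$. Inside it, that law cannot even tell whether those counts tend to be odd or even.

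## 3 Estimation

We return to large blocks.

### 3.1 A Moment Inequality

Every polynomial $v$ of degree at most $n-1$ has unique Bernstein coefficients $\beta_v$, defined by
$$v(p)=\sum_{l=0}^{n-1}\beta_v(l)\binom{n-1}{l}p^l(1-p)^{n-1-l}.$$
For $a\in\{0,1\}$ and $y\in[0,1]$, set
$$Z_{v,a}(y)=\frac1{Nn}\sum_{i,j}\mathbb 1(A_{ij}=a)(Y_{ij}-y)\,\beta_v(S_{i(-j)}).$$
Conditioning on $(P_i,W_i)$ gives
$$\mathrm E Z_{v,a}(y)=\int v(p)e_a(p)\{\mu(a,p)-y\}\,dG(p). \tag{3}$$
Suppose that $v$ is $(t-p)$ times a nonnegative polynomial. At $y=\mu(a,t)$, the integrand is nonpositive by (A2). Hence, for every $G$,
$$\mathrm E Z_{v,a}(\mu(a,t))\le0. \tag{4}$$

### 3.2 A Safe Rule Via Test Inversion

Write $p(\phi)=(1-\cos\phi)/2$ for $\phi\in[0,\pi]$. Polynomials in $p$ are exactly the even trigonometric polynomials in $\phi$ of the same degree. For $2\le K\le n$ and $h=2\pi/K$, let
$$Q_K(u)=\frac{\sin^2(Ku/2)}{K^4\sin^2(u/2)\sin^2\{(u+h)/2\}} .$$
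This shifted Fejér–Korovkin kernel is a nonnegative trigonometric polynomial of degree $K-2$. For $t=p(\tau)$, define a polynomial of degree at most $K-1$ by
$$v_{K,t}(p(\phi))=\{t-p(\phi)\}\{Q_K(\phi-\tau)+Q_K(-\phi-\tau)\}.$$
With $r_v=\max_l|\beta_v(l)|\sqrt{2\log(2n^3/\gamma)/N}$, put
$$\underline\mu(a,t)=\max_{2\le K\le n}\ \inf\{y\in[0,1]:Z_{v_{K,t},a}(y)\le r_{v_{K,t}}\}.$$
On the grid $\mathcal G=\{l/n^2:0<l<n^2\}$, the proposed rule is
$$\hat\theta=\inf\Big\{t\in\mathcal G:\sum_az_a(t)\underline\mu(a,t)\ge\mathcal T\Big\}. \tag{5}$$
Empty infima again equal one.

**Lemma 3.1 (Finite-Sample Safety).** *For all $N\ge1$ and $n\ge2$, the rule $\hat\theta$ is safe over $\mathcal M_\infty$.*

The rule fits neither a propensity score nor an outcome regression. Its guarantee needs no overlap or smoothness. Since $Z_{v,a}$ is affine in $y$, each infimum has a closed form.

### 3.3 Theoretical Properties

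The resolution of the survey is
$$J=\max\{k\ge0:N\Lambda_k\ge1\},\qquad\Lambda_k=\prod_{l=1}^k\frac{(n-l)_+}{n+l}.$$
As $n,N\to\infty$, we have $J\sim\sqrt{n\log N}$ if $\log N=o(n)$, and $J=n-1$ if $N\ge4^n$. Let $\Delta=2\pi s\sigma/J$, as in (2).

**Theorem 3.1 (Exact Margin).** *Suppose that the true model is regular. Let $n\to\infty$ and $\log N/\log n\to\infty$, and fix $\epsilon\in(0,1)$.*

*(a) The rule (5) satisfies $\Pr\{\hat\theta\le\theta^*+(1+\epsilon)\Delta\}\to1$.*

*(b) For $\Gamma\in[1,\infty]$, every sequence of rules that are safe over $\mathcal M_\Gamma$ satisfies*
$$\liminf\Pr\Big\{\check\theta\ge\theta^*+\frac{(1-\epsilon)\Delta}{1+\Gamma^{-1}}\Big\}\ge1-\gamma .$$

*(c) Given $G$ and $\epsilon$, one can construct a rule that is safe over $\mathcal M_1$ and satisfies $\Pr\{\check\theta\le\theta^*+(1+\epsilon)\Delta/2\}\to1$ whenever $\epsilon<\theta^*<1-\epsilon$.*

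The optimal margin is therefore $\Delta$ when $G$ is unknown and $\Delta/2$ when it is known. The probability in (b) is evaluated at the given model. Even a rule designed for that one model must pay the margin if it is to remain safe.

The confidence level, the coverage density and the size of the treatment effect have no first-order influence on the margin. When $\log N=o(n)$, doubling the number of households per block has the same effect as squaring the number of blocks. Taking $N\ge4^n$ in the proof also gives the limit of identification,
$$\theta^+-\theta^*\sim\frac{2\pi s\sqrt{\theta^*(1-\theta^*)}}{n}.$$

## 4 Illustration: Survey Sizes in the WASH Example

The training data of Park et al. (2024) have 13,556 households in 1,027 blocks, with at most 22 in a block. We do not reanalyze them. Instead, take uniform coverage, a linear truth as in Lemma 2.1, and a spillover MRTP just above $1/2$. The Gauss–Legendre nodes give the following bounds for any number of blocks.

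| Households per block, $n$ | 8 | 12 | 16 | 20 |
|---|---|---|---|---|
| Lower bound on $\theta^+$ | 0.769 | 0.703 | 0.662 | 0.635 |

If the MRTP is at most $1/2$, the same numbers are upper bounds. With twelve interviews per block, a guarantee can thus require 70% coverage where about 50% would suffice. In finite blocks, the critical fraction of Theorem 2.1 is 60% at $\theta^*=0.9$, 80% at $\theta^*=0.8$, and 100% at $\theta^*=0.5$.

## 5 Discussion

We determined the extra coverage needed to guarantee an outcome target when blocks are partly surveyed. The margin is proportional to the spillover share, is attained by an explicit rule, and is halved by knowledge of the coverage distribution.

The results have several limitations. First, they concern one covariate stratum with no remaining confounding. Second, Theorem 3.1 is asymptotic, and the Hoeffding radii in (5) will be conservative at moderate $N$. Third, for $1<\Gamma<\infty$ we only locate the optimal margin between $\Delta/(1+\Gamma^{-1})$ and $\Delta$. We also do not find the limiting constant in Theorem 2.1(b). Finally, the lower bounds in both theorems use (R2), which excludes outcome rates that are deterministic functions of coverage.

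# Supplementary Material

## A Proof of Lemmas and Theorems

Tildes mark alternative models. Constants may depend on the true model and on fixed parameters such as $\eta$ and $\Gamma$. Error terms involving $w$ are uniform in $w$.

### A.1 Useful Lemmas

We use three classical facts (DeVore and Lorentz, 1993).

- *Jackson's theorem.* For $r\in\{0,1\}$, a family with equicontinuous $r$th derivatives is approximated at degree $m$, by a linear method, with uniform error $o(m^{-r})$. This holds for trigonometric polynomials on the circle and algebraic polynomials on $[0,1]$.
- *Bernstein's inequality.* A trigonometric polynomial $q$ of degree $m$ satisfies $\|q'\|\le m\|q\|$ in $L_1$ and in $L_\infty$.
- *De la Vallée Poussin means.* For $m<m'$, there is a convolution with an even trigonometric polynomial of degree below $m'$ that fixes all frequencies up to $m$. Its norm on $L_\infty$ is at most $(m'+m)/(m'-m)$.

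**Lemma A.1.** *Fix $\eta\in(0,1)$ and let $n,N\to\infty$.*

*(a) If $\deg v\le(1-\eta)J$, then $\max_l|\beta_v(l)|\le n^{1/2}N^{(1-\eta)/2}\|v\|_\infty$.*

*(b) Let the truth be regular. Suppose that an alternative gives $(W,P)$ the density $fc+\Xi$ with respect to $\nu(dw)\,dp$, where $\Xi$ is uniformly bounded. Suppose that $\int\Xi(w,p)p^j\,dp=0$ for all $w$ and all $j\le k$, where $k\ge(1+\eta)J$. Then the total variation distance between the two laws of the data tends to zero. It equals zero if $k\ge n$.*

*Proof.* Let $\mathcal B_m$ map Bernstein coefficients of order $m$ to their polynomial. View it as an operator from $L_2$ of the uniform law on $\{0,\ldots,m\}$ to $L_2[0,1]$. Then $\mathcal B_m\mathcal B_m^*$ is the Bernstein–Durrmeyer operator. By Derriennic (1981), its eigenfunctions are the Legendre polynomials, with eigenvalue
$$\lambda_{m,k}=\prod_{l=1}^k\frac{(m+1-l)_+}{m+1+l}$$
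at degree $k$. Direct comparison gives $\lambda_{n-1,k}=\Lambda_k$ and $\lambda_{n,k+1}\le\Lambda_k$. The factors of $\Lambda_k$ decrease, so $\Lambda_k^{1/k}$ is non-increasing. Also $J\to\infty$.

(a) With $k=\deg v$, we have $\Lambda_k\ge\Lambda_J^{k/J}\ge N^{-(1-\eta)}$. The claim follows from $n^{-1}\sum_l\beta_v(l)^2\le\|v\|_2^2/\Lambda_k$.

(b) Let $S$ be the number of treated respondents in a block. Given $(W,S)$, the law of the block's data does not depend on the model. Take $\nu$ times the uniform law on $\{0,\ldots,n\}$ as the reference measure. The true density of $(W,S)$ is then at least $\inf fc>0$, and the alternative density differs from it by $\mathcal B_n^*\Xi(w,\cdot)$. Hence the chi-squared divergence for one block is at most $C\lambda_{n,k+1}\le C\Lambda_k$. Finally,
$$N\Lambda_k\le N\Lambda_{J+1}^{k/(J+1)}\le N^{1-k/(J+1)}\to0,$$
and $\Lambda_k=0$ for $k\ge n$. ∎

**Lemma A.2.** *We have $|v_{K,t}|\le2$. Under a regular model, define*
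$$I_0=\int v_{K,t}\,e_a\,dG,\qquad I_1=\int v_{K,t}(p)e_a(p)\{\mu(a,t)-\mu(a,p)\}\,dG(p).$$
*If $K\to\infty$ and $t\to t_0\in(0,1)$, then $I_0/h^2$ has a positive limit, and*
$$\frac{I_1}{hI_0}\to\sqrt{t_0(1-t_0)}\;\partial_p\mu(a,t_0).$$

*Proof.* With $z=e^{iu}$ and $z_0=e^{-ih}$,
$$Q_K(u)=\frac{4}{K^4|1-z_0|^2}\left|\frac{z^K-1}{z-1}-\frac{z^K-1}{z-z_0}\right|^2 .$$
Each fraction has modulus at most $K$, and $|1-z_0|\ge4/K$. Thus $Q_K\le1$. Combined with the definition of $Q_K$, this gives, for $|hx|\le\pi$,
$$Q_K(hx)\le\frac{C}{(1+|x|)^4},\qquad Q_K(hx)\to Q(x)=\frac{\sin^2\pi x}{\pi^4x^2(x+1)^2}. \tag{6}$$
Since $Q$ is symmetric about $-1/2$, we have $-\int xQ=\frac12\int Q>0$. By periodicity of $\sin^2\pi x$,
$$\pi^4\int x(x+1)Q(x)\,dx=\int\sin^2(\pi x)\Big(\frac1x-\frac1{x+1}\Big)dx=0 .$$
Hence $\int x^2Q=-\int xQ$.

The term $Q_K(-\phi-\tau)$ is $O(h^4)$ on $[0,\pi]$. In the other term, substitute $\phi=\tau+hx$ and use $dp/d\phi=\sqrt{p(1-p)}$. With $\sigma_0=\sqrt{t_0(1-t_0)}$, dominated convergence gives
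$$\frac{I_0}{h^2}\to-\sigma_0^2(fe_a)(t_0)\int xQ,\qquad\frac{I_1}{h^3}\to\sigma_0^3(fe_a)(t_0)\,\partial_p\mu(a,t_0)\int x^2Q. \qquad ∎$$

**Lemma A.3.** *Let $1\le\Gamma<\infty$ and $0<\kappa<\Gamma/(1+\Gamma)$. There are smooth 1-periodic functions $\omega$ and $\psi$ with*
$$\int_0^1\omega=1,\qquad\int_0^1\omega\psi=0,\qquad\min\psi'>-1,\qquad\psi(0)<-\kappa .$$
*Moreover, $\omega\equiv1$ if $\Gamma=1$, and $\Gamma^{-1}<\omega<\Gamma$ otherwise.*

*Proof.* Let $b=1/(1+\Gamma)$. Set $\omega_0=\Gamma$ on $[0,b)$, $\omega_0=1/\Gamma$ on $[b,1)$, and $\psi_0(x)=b-x$ on $[0,1)$. Extend both periodically. Then $\int_0^1\omega_0=1$ and $\int_0^1x\omega_0=b$, so $\int_0^1\omega_0\psi_0=0$. The function $\psi_0$ has slope $-1$, upward jumps, and infimum $-\Gamma/(1+\Gamma)$.

Convolve $\omega_0-1$ and $\psi_0$ with a narrow smooth probability density, and multiply both by a constant slightly below one. Call the results $\omega-1$ and $\psi$. Subtract the arbitrarily small constant $\int_0^1\omega\psi$ from $\psi$. Finally, translate both functions so that $\psi$ is minimized at zero. ∎

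### A.2 Proof of Lemma 2.1

The quadrature rule has positive weights and nodes in $(0,1)$, and it is exact up to degree $n+1$. Since $\mathcal Y$ is affine with slope $\alpha_2/s$,
$$\mathcal T_0:=\sum_az_a(x')\mu(a,x)=\mathcal Y\big(x'-s(x'-x)\big).$$
The two cases of the lemma are thus $\mathcal T\le\mathcal T_0$ and $\mathcal T>\mathcal T_0$.

Let $v(p)=(x'-p)\prod_l(p-x_l)^2$, where the product runs over the nodes other than $x$ and $x'$. Its degree is $n-1$, so the integrand in (3) has degree at most $n+1$. By quadrature, $\mathrm EZ_{v,a}(y)$ is a positive multiple of $\mu(a,x)-y$. This expectation is the same in every equivalent model, so (4) gives $\tilde\mu(a,x')\ge\mu(a,x)$. Hence $\tilde{\mathcal Y}(x')\ge\mathcal T_0$, which settles the first case.

For the second case, let $\tilde G$ be the quadrature rule itself. Set $\tilde{\mathcal L}_p=\mathcal L_x$ on $[x,x')$ and $\tilde{\mathcal L}_p=\mathcal L_p$ elsewhere. This model satisfies (A2) and agrees with the truth at every node. Under the truth, the probability of any data value given $P=p$ is a polynomial of degree at most $n+1$. The two models are therefore equivalent. For $t<x'$ we have $\tilde{\mathcal Y}(t)\le\mathcal T_0<\mathcal T$, so the alternative MRTP is at least $x'$. ∎

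### A.3 Proof of Lemma 3.1

The statistic $Z_{v,a}(y)$ is an average of $N$ independent terms bounded in absolute value by $\max_l|\beta_v(l)|$. For $v=v_{K,t}$, (4) and Hoeffding's inequality give
$$\Pr\{Z_{v,a}(\mu(a,t))>r_v\}\le\gamma/(2n^3).$$
There are at most $2n^3$ triples $(a,K,t)$. With probability at least $1-\gamma$, therefore, $\underline\mu\le\mu$ on all of $\mathcal G$. On that event, either $\mathcal Y(\hat\theta)\ge\mathcal T$ or $\hat\theta=1$. ∎

### A.4 Proof of Theorem 3.1

In each part, $\eta>0$ is fixed and small in terms of $\epsilon$.

**Part (a).** Take $K=\lfloor(1-\eta)J\rfloor$. Let $t$ be the first point of $\mathcal G$ above $\theta^*+(1+\eta)s\sigma h$, and let $v=v_{K,t}$. The grid spacing is $o(h)$.

Since $N^\eta$ eventually exceeds every power of $n$, Lemma A.1(a) gives
$$r_v=o(h^3),\qquad\sup_{y\in[0,1]}|Z_{v,a}(y)-\mathrm EZ_{v,a}(y)|=o_P(h^3).$$
By (3), $\mathrm EZ_{v,a}(y)=\{\mu(a,t)-y\}I_0-I_1$. Lemma A.2 then yields
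$$\underline\mu(a,t)\ge\mu(a,t)-h\sigma\,\partial_p\mu(a,\theta^*)-o_P(h).$$
Summing with the weights $z_a(t)$,
$$\sum_az_a(t)\underline\mu(a,t)\ge\mathcal T+\eta s\sigma h\,\mathcal Y'(\theta^*)-o_P(h).$$
Hence $\Pr(\hat\theta\le t)\to1$.

**Part (b).** It suffices to treat finite $\Gamma$, since a rule that is safe over $\mathcal M_\infty$ is safe over every $\mathcal M_\Gamma$. We construct an indistinguishable alternative whose response is nearly a staircase.

We regard $f$, $c$ and $\mu$ as functions of the angle $\phi$, and write a dot for $\partial_\phi$. The angle has density $g=f\sin\phi/2$, and $(W,\phi)$ has density $F=gc$. Let $\theta^*=p(\phi^*)$, and take $\kappa,\omega,\psi$ from Lemma A.3. Set
$$k=\lceil(1+\eta)J\rceil,\quad K=\lceil(1+4\eta)J\rceil,\quad h=2\pi/K,\quad\tau=\phi^*+\kappa sh,\quad x=(\phi-\tau)/h .$$

*Step 1: a periodic distortion.* Fix smooth $[0,1]$-valued functions $\chi_1,\chi_2$ with compact support in $(0,\pi)$. Choose them so that $\chi_2=1$ near $\phi^*$ and $\chi_1=1$ on the support of $\chi_2$. Define
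$$\Omega=1+\chi_1\{\omega(x)-1\},\qquad R=\phi+h\chi_2\psi(x),\qquad F^\circ(w,\phi)=g\,\Omega\,c(w,R).$$
The map $R$ is the identity near $0$ and $\pi$. Its derivative $\dot R=1+\chi_2\psi'(x)+O(h)$ is bounded away from zero. By (R2),
$$F^\circ-F=gc\chi_1\{\omega(x)-1\}+h\,g\dot c\chi_2\,(\omega\psi)(x)+o(h), \tag{7}$$
and $F^\circ-F$ vanishes outside the support of $\chi_1$.

*Step 2: exact moment matching.* Let $E$ be the even $2\pi$-periodic extension of $(F^\circ-F)/\sin^4\phi$. Let $V$ be a de la Vallée Poussin mean that fixes frequencies up to $k+4$ and removes those of at least $(1+2\eta)J$. Its norm is bounded. We claim that
$$\|VE\|_\infty=o(h),\qquad\|\partial_\phi VE\|_\infty=o(1). \tag{8}$$

By symmetry, it suffices to consider the part of $E$ supported in $(0,\pi)$. Apply Jackson's theorem at degree $\lfloor\eta J\rfloor$. It approximates $gc\chi_1/\sin^4\phi$ with error $o(h)$, and $g\dot c\chi_2/\sin^4\phi$ with error $o(1)$. The functions $\omega(x)-1$ and $(\omega\psi)(x)$ have mean zero and period $2\pi/K$ in $\phi$. Their products with the approximants therefore contain only frequencies of absolute value at least $K-\eta J$, which $V$ removes. The rest of (7) is $o(h)$. This proves the first bound in (8), and Bernstein's inequality gives the second.

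Now put $\tilde F=F^\circ-\sin^4\phi\cdot VE$, so that
$$\tilde F-F=\sin^4\phi\cdot(E-VE).$$
For $j\le k$, the function $p(\phi)^j\sin^4\phi$ is an even trigonometric polynomial of degree at most $k+4$. Hence
$$\int_0^\pi(\tilde F-F)(w,\phi)\,p(\phi)^j\,d\phi=0\quad\text{for all }w\text{ and all }j\le k. \tag{9}$$

*Step 3: the alternative belongs to $\mathcal M_\Gamma$.* Write
$$\tilde F=g\,\Omega\,\{c(w,R)-\zeta\},\qquad\zeta=\frac{2\sin^3\phi\cdot VE}{f\Omega}.$$
By (8) and $\dot\Omega=O(1/h)$, we have $\zeta=o(h)$ and $|\dot\zeta|\le o(1)\sin^2\phi$. Thus $\tilde F$ is positive, and it integrates to one by (9). Let $\tilde G$ and $\tilde{\mathcal L}_p$ be its marginal and conditional laws.

With $\bar\zeta=\int\zeta\,d\nu$, the ratio of the coverage densities is $\Omega(1-\bar\zeta)$. If $\Gamma>1$, this ratio eventually lies in $[\Gamma^{-1},\Gamma]$. If $\Gamma=1$, then $\int E\,d\nu=0$, so $\bar\zeta=0$ and the ratio is exactly one.

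The alternative response is
$$\tilde\mu(a,\phi)=\frac{\mu(a,R)-\int w_a\zeta\,d\nu}{1-\bar\zeta}=\mu(a,R)+o(h). \tag{10}$$
By (R3), the derivative of $\mu(a,R)$ is at least a positive constant times $\sin\phi$. The terms involving $\dot\zeta$ are $o(1)\sin^2\phi$. Hence $\tilde\mu(a,\cdot)$ is increasing. Also $\tilde\mu(0,\cdot)<\tilde\mu(1,\cdot)$ by (R3) and (10), so (A2) holds.

*Step 4: comparison.* Let $t=p(\tau)=\theta^*+\kappa s\sigma h+o(h)$. Since $R(\tau)=\tau+h\psi(0)$, (10) gives
$$\tilde{\mathcal Y}(t)=\mathcal T+s\sigma h\,\mathcal Y'(\theta^*)\{\kappa+\psi(0)\}+o(h)<\mathcal T .$$
The alternative MRTP is thus at least $t$. Under the alternative, a safe rule has $\check\theta\ge t$ with probability at least $1-\gamma$.

In the coordinate $p$, the two joint densities differ by $\Xi=f[\Omega\{c(w,R)-\zeta\}-c]$, which is bounded. By (9) and Lemma A.1(b), the event $\check\theta\ge t$ has probability at least $1-\gamma-o(1)$ under the truth. Taking $\kappa$ close to $\Gamma/(1+\Gamma)$ and $\eta$ small proves (b). If $N\ge4^n$, then $k\ge n$ and the two models are equivalent.

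**Part (c).** Beurling's function $B$ is entire of exponential type $2\pi$ and has the following properties (Vaaler, 1985). The function $U=(B-\operatorname{sgn})/2$ is nonnegative, $\int U=1/2$, and $U(x)+|B'(x)|\le C/(1+x^2)$.

Take $K=\lfloor(1-2\eta)J\rfloor$ and $h=2\pi/K$. Define
$$U_K(u)=\sum_{l\in\mathbb Z}U\Big(\frac{u+2\pi l}h\Big),\qquad D(u)=\frac1{2h}\sum_{l\in\mathbb Z}B'\Big(\frac{u+2\pi l}h\Big).$$
By Poisson summation, $D$ is a trigonometric polynomial of degree at most $K$. It satisfies $\|D\|_1=O(1)$, $\|D\|_\infty=O(K)$, and $D=U_K'+\delta_0$ on the circle. Also $\int_{-\pi}^{\pi}U_K=h/2$, and $U_K=O(h^2)$ outside any fixed neighborhood of zero.

Use only the grid points $t=p(\tau)$ in $[\epsilon,1-\epsilon]$. Let $\chi\ge0$ be smooth, compactly supported in $(0,\pi)$, and equal to one on a fixed neighborhood of the corresponding range of $\tau$. For a $C^1$ function $m$ with values in $[0,1]$, integration by parts gives
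$$\int D(\phi-\tau)\chi m\,d\phi=m(\tau)-\int U_K(\phi-\tau)\chi\dot m\,d\phi+O(h^2), \tag{11}$$
uniformly in $m$ and $\tau$. If $m$ is non-decreasing, the left side is at most $m(\tau)+Ch^2$. Mollifying from the left extends this inequality to every non-decreasing $m$ with values in $[0,1]$.

Extend $\chi/(e_ag)$ by zero to the circle. By Jackson's theorem, it is within $o(h)$ of a trigonometric polynomial $q$ of degree at most $\eta J$. Define a polynomial of degree at most $(1-\eta)J$ by
$$v(p(\phi))=D(\phi-\tau)q(\phi)+D(-\phi-\tau)q(-\phi).$$
Then $\int_0^\pi|ve_ag-D(\phi-\tau)\chi|\,d\phi=o(h)$. By (3) and (11), there is a sequence $d_K=o(h)$, computable from $G$, such that
$$\mathrm EZ_{v,a}(0)\le\tilde\mu(a,t)+d_K\quad\text{under every model in }\mathcal M_1 .$$
Use $\underline\mu(a,t)=Z_{v,a}(0)-r_v-d_K$ in (5). The argument of Lemma 3.1 shows that the resulting rule is safe over $\mathcal M_1$.

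Under the truth, as $t\to\theta^*$, (11) and Lemma A.1(a) give
$$\underline\mu(a,t)=\mu(a,t)-\tfrac12h\sigma\,\partial_p\mu(a,\theta^*)+o_P(h).$$
We conclude as in part (a), with $h/2$ in place of $h$. ∎

### A.5 Proof of Theorem 2.1

Index the grid by $\ell=Mp$, and use the counting inner product on $\{0,\ldots,M\}$. Let $b_\ell=\ell(M+1-\ell)$ and
$$(\mathcal Hu)(\ell)=b_{\ell+1}\{u(\ell)-u(\ell+1)\}+b_\ell\{u(\ell)-u(\ell-1)\}.$$
This operator is symmetric, and it maps $\ell^j$ to $j(j+1)\ell^j$ plus terms of lower degree. The orthonormal polynomials $\Phi_0,\ldots,\Phi_M$ on the grid therefore satisfy $\mathcal H\Phi_j=j(j+1)\Phi_j$. By the $C^1$ convergence of Bernstein polynomials, $\mathcal Y_M\to\mathcal Y$ in $C^1[0,1]$, and so $\theta_M^*\to\theta^*$.

Consider the event $A_1=a$, $Y_1=1$, $A_2=\cdots=A_{j+1}=1$, where $j<n$. Given $(P,W)$, its probability is $e_a(P)W_a$ times a polynomial in $P$ of exact degree $j$. Likewise, the treatments alone determine the first $n$ moments of $P$. For any equivalent model, it follows that
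$$\tilde G-G_M\quad\text{and}\quad e_a\{\tilde\mu(a,\cdot)\tilde G-\mu(a,\cdot)G_M\} \tag{12}$$
are orthogonal to all polynomials of degree below $n$. These vectors have norm at most 2.

**Part (a).** Here $\theta^*\ne1/2$. Since $|\Phi_j(M-\ell)|=|\Phi_j(\ell)|$, we may treat the case $\theta^*<1/2$. Choose $\delta\in(0,\theta^*/2)$ such that $p_1=\theta^*+2\delta<1/2$ and $4p_1(1-p_1)<\rho^2$.

There is $c_1>0$ such that, for large $M$, all $j\ge n$ and all $\ell+1\le p_1M$,
$$j(j+1)\ge(4+c_1)b_{\ell+1},\qquad b_\ell\le b_{\ell+1}.$$
The eigenvalue equation implies
$$b_{\ell+1}|\Phi_j(\ell+1)|\ge\{j(j+1)-b_\ell-b_{\ell+1}\}|\Phi_j(\ell)|-b_\ell|\Phi_j(\ell-1)| .$$
Starting from $b_0=0$, induction gives $|\Phi_j(\ell+1)|\ge(1+c_1)|\Phi_j(\ell)|$ in this range. Since $|\Phi_j|\le1$,
$$|\Phi_j(\ell)|\le(1+c_1)^{1-\delta M}\quad\text{for }\ell\le(\theta^*+\delta)M .$$

The vectors in (12) are combinations of $\Phi_n,\ldots,\Phi_M$, so they are exponentially small at these $\ell$. Each atom of $G_M$ has mass of order $1/M$. Hence $\tilde\mu-\mu$ is exponentially small within $\delta$ of $\theta^*$. By Hoeffding's inequality for the binomial, so is $\tilde{\mathcal Y}_M-\mathcal Y_M$ within $\delta/2$ of $\theta^*$. Since $\tilde{\mathcal Y}_M$ is non-decreasing and $\mathcal Y_M'$ is bounded away from zero, (a) follows.

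**Part (b), lower bound.** Choose $\rho<\rho'<2\sigma$. Let $\chi$ be smooth and $[0,1]$-valued, equal to one near $\theta^*$, and compactly supported in $\{p:4p(1-p)>\rho'^2\}$. Put $u(\ell)=(-1)^\ell\chi(\ell/M)$. We first show that $u$ is nearly orthogonal to all polynomials of degree at most $\rho'M$.

For smooth $m$ with compact support in $(0,1)$, direct substitution gives
$$\mathcal H\{(-1)^\ell m\}=(-1)^\ell M^2\{4p(1-p)m+M^{-1}\mathcal R_Mm\}.$$
The operator $\mathcal R_M$ is bounded from $C^{r+1}$ to $C^r$ for each $r$, uniformly in $M$. It enlarges supports by at most $1/M$.

For $j\le\rho'M$, the function $d(p)=4p(1-p)-j(j+1)/M^2$ is bounded away from zero near the support of $\chi$. Take $m=\chi/d$ and pair the last display with $\Phi_j$. This gives
$$\langle(-1)^\ell\chi,\Phi_j\rangle=-M^{-1}\langle(-1)^\ell\mathcal R_M(\chi/d),\Phi_j\rangle .$$
Four iterations and the Cauchy–Schwarz inequality give $\langle u,\Phi_j\rangle=O(M^{-7/2})$, uniformly in $j$. Removing these components leaves a vector $u^\perp=u+O(M^{-3})$ that is orthogonal to all polynomials of degree at most $\rho'M$.

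Fix $\kappa\in(0,1)$ and set $\delta=(1-\kappa^2)/2$. By Jackson's theorem, there are polynomials $q(w,\cdot)$ of degree at most $(\rho'-\rho)M/2$ with
$$q=f\cdot(c+\delta M^{-1}\partial_pc)+o(1/M).$$
In the joint law of $(W,P)$, replace $fc$ by $fc+\kappa u^\perp q$, which is positive for large $M$. For each $w$, the change is orthogonal to all polynomials of degree at most $n$. Given $W$, each survey probability is such a polynomial in $P$. We therefore obtain a probability law with the same distribution of the survey data.

Using $\int\partial_pc\,d\nu=0$, its response is
$$\tilde\mu(a,p)=\mu(a,p)+\frac1M\cdot\frac{\delta\kappa u}{1+\kappa u}\,\partial_p\mu(a,p)+o(1/M),$$
uniformly on the grid. The factor $\delta\kappa u/(1+\kappa u)$ lies in an interval of length $\kappa<1$. Consecutive increments of $\tilde\mu(a,\cdot)$ are thus positive. Also $\tilde\mu(0,\cdot)<\tilde\mu(1,\cdot)$ by (R3), so (A2) holds.

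Near $\theta^*$, this factor alternates between two values whose average is $-\kappa^2/2$. The parity of a $\mathrm{Bin}(M-1,t)$ variable is asymptotically uniform. Hence, as $t\to\theta^*$,
$$\tilde{\mathcal Y}_M(t)=\mathcal Y_M(t)-\frac{\kappa^2s\,\mathcal Y'(\theta^*)}{2M}+o(1/M).$$
The alternative MRTP is therefore $\theta_M^*+\kappa^2s/(2M)+o(1/M)$. Letting $\kappa\uparrow1$ proves the lower bound.

**Part (b), upper bound.** Take $K=\lfloor\eta M\rfloor$ with $\eta<\rho$. Let $v=v_{K,t}$ for a grid point $t$ in a fixed small neighborhood of $\theta^*$. Let $I_0^M$ and $I_1^M$ be the integrals of Lemma A.2 with $G_M$ in place of $G$. By (12) and the monotonicity of $\tilde\mu$,
$$\{\mu(a,t)-\tilde\mu(a,t)\}I_0^M\le I_1^M .$$

By (6), $I_1^M=O(h^3)$ and $\int_0^\pi|v|\,d\phi=O(h^2)$. Bernstein's inequality in $L_1$ then shows that $v$ has total variation $O(h)$. Comparing the sum with the integral gives
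$$I_0^M=I_0+O(h/M)=I_0+O(\eta h^2),$$
with constants independent of $\eta$. For small fixed $\eta$, Lemma A.2 now gives $\tilde\mu(a,t)\ge\mu(a,t)-C/M$ throughout the neighborhood. Binomial concentration yields $\tilde{\mathcal Y}_M\ge\mathcal Y_M-C'/M$ near $\theta^*$, and so $\theta_M^+-\theta_M^*=O(1/M)$. ∎
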